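# A Logarithmic Limit on Gain Adaptation in Distributed Observers under Intermittent Link Faults

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive coupling gains are used to make distributed observers resilient to unknown link faults. We determine how far this works when link weights are bounded and the leader reaches the followers only over time windows of fixed length. Every fixed gain then estimates a constant parameter exponentially fast. For a class of monotone adaptive laws containing the standard one, the estimates converge for all such faults and all initial errors if and only if the follower graph is acyclic or the gain grows sublogarithmically, along a sequence, in the accumulated residual. For the standard law, we characterize the periodic, collision-free, half-duplex schedules that give global convergence. On a bidirectional chain, they include only an exponentially small fraction of the round-robin orders. Finally, a sublogarithmic law estimates the leader's state, its dynamics and constant formation displacements under all these faults, provided that the leader has no exponentially growing mode.

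## I. Introduction

In leader–follower formation control, most agents have no direct access to the leader. A distributed observer supplies each agent with a local reference, and adaptive coupling gains remove the need to know the network when the observer is tuned. Such gains give consensus on fixed directed graphs [2], [3] and on switching undirected graphs that are always connected [4].

Chen et al. [5] and Yang et al. [6] applied adaptation to link faults, modeled as unknown time-varying weights. Xu, Dai, Suleman and Shi [1] used it to estimate the leader's matrix and the formation displacements for a predictive controller. Their faults are bounded, have bounded derivatives and preserve the signs of the weights. Their analysis also treats the inverse of the pinned Laplacian as uniformly bounded, which requires a uniformly connected network at every instant.

Fixed-gain observers need only connectivity over time windows [7], [8]. Recent work extends fixed-gain results to unstable dynamics [9], [10], and [10] notes that a larger gain need not give an arbitrary decay rate. Adaptive gains are used on disconnected switching graphs in [11]. That protocol discards data from neighbors with no current path from the leader, and its random fault model keeps whole paths up for a positive fraction of time. These results do not say whether the adaptive observer of [1] converges under connectivity over time windows.

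The closest negative result is due to Martin and Hendrickx [12, Proposition 3]. In their three-agent example, prescribed unbounded weights make a relay overwrite its information before passing it on, and consensus fails. We use this overwriting mechanism. Here, however, the weights are bounded. Any growth must be generated by the adaptive law, from residuals that high gain itself suppresses.

The contributions of this paper are as follows.

- **An exact limit on adaptation.** For the monotone laws of Assumption 2, resilience holds if and only if the follower graph is acyclic or the law is sublogarithmic (Corollary 1). On a graph with a cycle, the standard law $\dot c=\|\epsilon\|^2$ fails. So does $\dot c=e^{-Kc}\|\epsilon\|^2$ for every $K>0$, whereas $\dot c=e^{-c^2}\|\epsilon\|^2$ succeeds. The counterexamples can satisfy the stated fault assumption of [1].
- **Failure under ordinary time sharing.** For the standard law, a finite map decides whether a periodic, collision-free, half-duplex schedule gives global convergence. If it does not, almost all of a sufficiently large common initial error remains forever (Theorem 1). On a bidirectional chain of $M$ followers, the number of round-robin orders that work is the $M$th Euler zigzag number (Theorem 3).
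- **A matching observer.** One sublogarithmic design handles leaders without exponential growth under all the faults considered. It handles arbitrary linear leaders when the weights on a spanning tree are bounded below (Theorem 4).

Section II formulates the problem. Section III constructs the faults and the observer, and Section IV analyzes them. Section V gives explicit examples, and Section VI concludes.

*Notation.* $\|\cdot\|$ is the Euclidean norm of a vector or the Frobenius norm of a matrix, and $\|\cdot\|_\infty$ is the maximum absolute row sum. For a family $x=(x_i)$, we write $|x|=\max_i\|x_i\|$. The vector of ones is $\mathbf 1$.

## II. Problem Formulation

This section describes the network, the class of adaptive laws and the estimation objective.

### A. Multi-agent System and Communication Faults

The leader is node $0$ and obeys $\dot\xi_0=S_0\xi_0$ with $\xi_0\in\mathbb R^{n_0}$. The followers are $\mathcal V=\{1,\dots,M\}$, and follower $i$ has a constant desired displacement $\Delta_i$.

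An edge $(j,i)\in\mathcal E$, with $i\in\mathcal V$ and $j\ne i$, carries data from $j$ to $i$. Every follower is reachable from the leader. Follower $i$ is *pinned* if $(0,i)\in\mathcal E$. The *follower graph* is the subgraph on $\mathcal V$.

The faulty weights $a_{ij}(t)\ge0$ are measurable and vanish off $\mathcal E$. The pinning weight is written $a_{i0}(t)$.

**Assumption 1.** There are $D,T>0$ and $\nu\in(0,1]$ such that, for all $t\ge0$:

1. $\sum_j a_{ij}(t)\le D$ for every $i$;
2. for every nonempty $\mathcal W\subseteq\mathcal V$, some $i\in\mathcal W$ and $j\notin\mathcal W$ satisfy $\int_t^{t+T}a_{ij}\ge\nu$.

This covers the usual jointly connected switching networks with a dwell time.

### B. Adaptive Observer

The matrix observer and the displacement observer of [1] have the same error dynamics. Let $x_i$ be $\operatorname{vec}(\hat S_i-S_0)$ or $\hat\Delta_i-\Delta_i$, and let $x_0=0$. We study

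$$\dot x_i=-g_i\epsilon_i,\qquad \epsilon_i=\sum_{j=0}^M a_{ij}(t)(x_i-x_j),\qquad g_i=c_i+\theta\dot c_i, \tag{1}$$

$$\dot c_i=\psi(c_i)\,\phi(\|\epsilon_i\|),\qquad c_i(0)=1. \tag{2}$$

The *standard law*, used in [1], has $\theta=1$, $\psi\equiv1$ and $\phi(r)=r^2$.

**Assumption 2.** $\theta\ge0$, and $\psi:[1,\infty)\to(0,1]$ and $\phi:[0,\infty)\to[0,\infty)$ are locally Lipschitz. The function $\phi$ is nondecreasing and unbounded, with $\phi(0)=0$. For some $\phi_0,p>0$, $\phi(r)\ge\phi_0r^p$ on $[0,1]$.

Assumption 2 is in force whenever (2) is used. The gain is determined by the accumulated residual:

$$\Psi(c_i(t))=\int_0^t\phi(\|\epsilon_i\|)\,ds,\qquad \Psi(c):=\int_1^c\frac{du}{\psi(u)}. \tag{3}$$

Define the *index* of the law by

$$K=\limsup_{c\to\infty}\frac{\ln\Psi(c)}{c}\in[0,\infty]. \tag{4}$$

The law is *sublogarithmic* if $K=\infty$, that is, if $\liminf_{E\to\infty}\Psi^{-1}(E)/\ln E=0$. The choices $\psi=1$, $e^{-kc}$ and $e^{-c^2}$ have indices $0$, $k$ and $\infty$, respectively.

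### C. Estimation Objective

We call (1)–(2) *resilient* on a graph if $x(t)\to0$ for every initial error and all weights satisfying Assumption 1.

Along a solution, each coordinate of (1) obeys the same linear system. Its $M\times M$ transition matrix $\Phi(t,s)$ is nonnegative, with row sums at most one. Hence $|x(t)|$ is nonincreasing, $\dot c_i$ is bounded, and solutions exist for all time. The following lemma is a quantitative form of the standard connectivity argument [7].

**Lemma 1.** *Let Assumption 1 hold, and let the $c_i$ in (1) be absolutely continuous and nondecreasing. If $1\le c_i\le G$ on $[s,t]$ for all $i$, then*

$$\|\Phi(t,s)\|_\infty\le e^{1-\lambda_G(t-s)},\qquad \lambda_G=\frac{\nu^M}{MT}\,e^{-2MD(T+\theta)G}. \tag{5}$$

*Proof.* Put $u=\mathbf 1-\Phi(\cdot,s)\mathbf 1\ge0$ and $u_0=1$. For every $j$,

$$\dot u_i=g_i\sum_l a_{il}(u_l-u_i)\ge-Dg_iu_i+a_{ij}u_j.$$

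On a window of length $T$ we have $\int g_i\le\Gamma:=(T+\theta)G$. Thus each $u_j$ stays above $e^{-D\Gamma}$ times its starting value. If $\int a_{ij}\ge\nu$ on the window, the final value of $u_i$ is at least $b:=\nu e^{-2D\Gamma}$ times the starting value of $u_j$.

The set $\{i:u_i(s+lT)\ge b^l\}$ contains $0$. As $l$ increases by one, it keeps its members and gains another, until it contains every node. Hence $\|\Phi(s+MT,s)\|_\infty\le1-b^M$. Iterating gives (5). ∎

In particular, constant gains give exponential convergence. Gains below one are covered by rescaling the weights.

## III. Fault and Observer Design

We first construct the faults used for the lower bound, and then the observer that tolerates them.

### A. Scheduled Link Faults

A *schedule* is an $N$-periodic sequence of edge sets $\mathcal E_1,\mathcal E_2,\dots$ with union $\mathcal E$. It is collision-free and half-duplex: in each $\mathcal E_k$, no node has two incoming edges, and no node both sends and receives. Slot $k$ is $I_k=[(k-1)\tau,k\tau)$.

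Weights *follow* the schedule with *dose* $\mu>0$ if $\sum_ja_{ij}\le D$ and $\int_{I_k}a_{ij}\ge\mu$ for all $(j,i)\in\mathcal E_k$. Such weights satisfy Assumption 1 with $T=(N+1)\tau$. Their *stray weight* is

$$\eta(t)=\sum_{(j,i)\notin\mathcal E_k}a_{ij}(t),\qquad t\in I_k.$$

They follow the schedule *exactly* if $\eta\equiv0$.

For example, let $\bar a_{ij}>0$ be nominal weights on $\mathcal E$, and let $\chi_{ij}(t)$ indicate that $(j,i)$ is scheduled at time $t$. For $\eta_0\in(0,1]$, set

$$a_{ij}(t)=\bar a_{ij}\left[\chi_{ij}(t)\sin^2(\pi t/\tau)+\eta_0(1+t)^{-3}\right]. \tag{6}$$

These weights have dose $\mu=\tau\min\bar a_{ij}/2$. They are positive and bounded, with bounded derivatives, as required by [1, Assumption 2].

At high gain, a receiver nearly copies its sender. Define $f_k(i)=j$ if $(j,i)\in\mathcal E_k$, and $f_k(i)=i$ if $i$ does not receive in slot $k$. The *trace* of $i$ from time $k\tau$ is the sequence

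$$i,\quad f_k(i),\quad f_{k-1}(f_k(i)),\quad\dots$$

It follows the copied value backward in time, as in the usual duality for voter models. Put $f=f_1\circ\cdots\circ f_N$ and

$$B_0=\{i:f^M(i)\ne0\},\qquad B_k=f_k^{-1}(B_{k-1}).$$

An orbit of $f$ that reaches the fixed point $0$ does so within $M$ steps. Therefore $B_N=f^{-1}(B_0)=B_0$, and $B_k$ is $N$-periodic.

The schedule is *clearing* if $B_0$ is empty, and *trapping* otherwise. For a trapping schedule, periodicity implies that every $B_k$ is nonempty.

**Lemma 2.** *If the follower graph has a directed cycle, then a trapping schedule exists.*

*Proof.* Let the cycle be $i_1\to i_2\to\cdots\to i_l\to i_1$. Use one edge per slot, in this order:

1. all edges not entering $i_1$;
2. the edge $(i_1,i_2)$;
3. all edges entering $i_1$;
4. the edges of the cycle leading from $i_2$ back to $i_1$.

Group 4 takes the trace of $i_1$ to $i_2$, and group 3 leaves it there. Group 2 takes it to $i_1$, and group 1 leaves it there. Hence $f(i_1)=i_1$. ∎

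### B. Slowly Adapting Leader Observer

A fixed gain suffices for constant parameters. An unstable leader requires a gain above an unknown threshold, so we keep the adaptation and slow it down.

Let $\tilde\xi_i=\hat\xi_i-\xi_0$, $\tilde S_i=\hat S_i-S_0$ and $\tilde\Delta_i=\hat\Delta_i-\Delta_i$. Let $\epsilon_{\xi_i},\epsilon_{S_i},\epsilon_{\Delta_i}$ be the corresponding residuals, formed as in (1). These are the locally available signals of [1]. The observer is

$$\begin{aligned}
&\dot{\hat\xi}_i=\hat S_i\hat\xi_i-c_i\epsilon_{\xi_i},\qquad \dot{\hat S}_i=-c_i\epsilon_{S_i},\qquad \dot{\hat\Delta}_i=-c_i\epsilon_{\Delta_i},\\
&\dot c_i=\psi(c_i)\ln(1+r_i^2),\qquad c_i(0)=1,\\
&r_i^2=\|\epsilon_{\xi_i}\|^2+\|\epsilon_{\Delta_i}\|^2+(1+\|\hat\xi_i\|^2)\|\epsilon_{S_i}\|^2.
\end{aligned} \tag{7}$$

Here $\psi$ is as in Assumption 2 and has $K=\infty$, for instance $\psi(c)=e^{-c^2}$. No parameter depends on the graph, the faults or $S_0$.

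## IV. Closed-loop Analysis

We prove the lower bound first and then the matching convergence results. After that we count the clearing round-robin schedules and analyze (7).

### A. Loss of Convergence

Fix a law, a schedule and the constants $\tau,\mu,D$. Throughout this subsection, $R\ge1$, $|x(0)|\le R$, and the weights follow the schedule with

$$2R\int_0^\infty\bigl[1+(t+\theta)\phi(2DR)\bigr]\eta(t)\,dt\le1. \tag{8}$$

This holds if $\eta\equiv0$. It also holds for (6) when $\eta_0$ is small enough.

We have $\|x_i-x_j\|\le2R$, $\|\epsilon_i\|\le2DR$ and $g_i\le1+(t+\theta)\phi(2DR)$. Consequently,

$$\delta_k:=2R\int_{I_k}\eta\,\max_ig_i\,dt\qquad\text{satisfies}\qquad\sum_k\delta_k\le1.$$

For any interval $J$ of length at most $\tau$ and any $\beta>0$,

$$\int_J\|\epsilon_i\|\ge\beta R\quad\Longrightarrow\quad\int_J\phi(\|\epsilon_i\|)\ge\frac{\beta}{4D}\,\phi\!\left(\frac{\beta R}{2\tau}\right). \tag{9}$$

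Indeed, the times when $\|\epsilon_i\|\ge\beta R/(2\tau)$ contribute at least $\beta R/2$ to the first integral. Their measure is therefore at least $\beta/(4D)$.

Fix a unit vector $v$, and write $y_i=v^\top x_i$ and $y_i^k=y_i(k\tau)$. The next lemma bounds the error made in one copy.

**Lemma 3.** *For all $i\in\mathcal V$ and $k\ge1$,*

$$y_i^k\ge\min\{y_i^{k-1},\,y_{f_k(i)}^{k-1}\}-2\delta_k. \tag{10}$$

*For each $\varepsilon>0$ there is $R_\varepsilon$, depending only on $\varepsilon,\tau,\mu,D$ and the law, such that $R\ge R_\varepsilon$ implies*

$$\bigl|y_i^k-y_{f_k(i)}^{k-1}\bigr|\le2R\min\{\varepsilon,\,e^{-\mu c_i((k-1)\tau)}\}+2\delta_k. \tag{11}$$

*Proof.* Let $\zeta_i$ be the contribution of unscheduled edges to $\dot y_i$, with $\zeta_0=0$. Then $\sum_i\int_{I_k}|\zeta_i|\le\delta_k$. A node that does not receive moves by at most $\delta_k$, so both claims hold for it.

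Let $(j,i)\in\mathcal E_k$ and $d=y_i-y_j$. Since $j$ does not receive,

$$\dot d=-g_ia_{ij}d+\zeta_i-\zeta_j.$$

Variation of constants gives

$$\bigl|y_i^k-qy_i^{k-1}-(1-q)y_j^{k-1}\bigr|\le2\delta_k,\qquad q=e^{-\int_{I_k}g_ia_{ij}}\le e^{-\mu c_i((k-1)\tau)}.$$

This proves (10) and the exponential bound in (11). Starting instead at any $s\in I_k$ gives

$$|y_i^k-y_j^{k-1}|\le|d(s)|\exp\Bigl(-c_i(s)\int_s^{k\tau}a_{ij}\Bigr)+2\delta_k. \tag{12}$$

If $|d|\le2\varepsilon R$ somewhere in $I_k$, the remaining bound follows from (12).

Otherwise choose $s$ with $\int_{(k-1)\tau}^sa_{ij}=\mu/2$. Since $v^\top\epsilon_i=a_{ij}d-\zeta_i/g_i$, for large $R$ we have

$$\int_{(k-1)\tau}^s\|\epsilon_i\|\ge\varepsilon\mu R-1\ge\varepsilon\mu R/2.$$

By (3) and (9),

$$\Psi(c_i(s))\ge\frac{\varepsilon\mu}{8D}\,\phi\!\left(\frac{\varepsilon\mu R}{4\tau}\right).$$

The right side tends to infinity with $R$. Thus $e^{-\mu c_i(s)/2}\le\varepsilon$ for large $R$, and (12) completes the proof. ∎

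The following lemma shows that repeated large movements force the gain upward, however quickly each is completed.

**Lemma 4.** *For each finite $K'>K$ there is $A$, depending only on $K',\tau,D$ and the law, with the following property. If $y_i^l-y_i^{l-1}\ge R/4$ for $n$ distinct indices $l\le k$, then $n\le Ae^{K'c_i(k\tau)}$.*

*Proof.* Put $c=c_i(k\tau)$. Since $\dot c_i\le\phi(\|\epsilon_i\|)$, each such slot satisfies

$$\frac R4\le c\int_{I_l}\|\epsilon_i\|+2DR\theta\int_{I_l}\phi(\|\epsilon_i\|).$$

One of the two terms is at least $R/8$. If it is the second, then $\theta>0$ and $\int_{I_l}\phi(\|\epsilon_i\|)\ge1/(16D\theta)$. If it is the first, then (9) and $R\ge1$ give

$$\int_{I_l}\phi(\|\epsilon_i\|)\ge\frac1{32Dc}\,\phi\!\left(\frac1{16\tau c}\right).$$

By Assumption 2, in either case the integral is at least $A_0c^{-p-1}$, where $A_0>0$ depends only on $\tau,D$ and the law. Now (3) gives $n\le c^{p+1}\Psi(c)/A_0$, and (4) gives the claim. ∎

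We can now state the lower bound.

**Theorem 1.** *Let the schedule be trapping, let $\mu>K$, and let $\alpha\in(0,1/8]$. There is $R^*$, depending only on $\alpha,M,N,\tau,\mu,D$ and the law, such that the following holds for $R\ge R^*$. If the weights follow the schedule and satisfy (8), and*

$$|x(0)|\le R,\qquad m_0:=\min_{i\in B_0}v^\top x_i(0)\ge R/2$$

*for a unit vector $v$, then*

$$|x(t)|\ge m_0-\alpha R\qquad\text{for all }t\ge0.$$

*Moreover, at least one gain tends to infinity.*

*Proof.* We choose the constants, show that errors outside $B_k$ are small, and then show that errors in $B_k$ remain large.

**Part 1.** Choose $K'\in(K,\mu)$, and take $A$ from Lemma 4. Put $b_0=1$ and $b_n=(A/n)^{\mu/K'}$ for $n\ge1$. This sequence is summable. Let $L=(M+1)N$. By dominated convergence, there is $\varepsilon>0$ with

$$2L\varepsilon+2M\sum_{n\ge0}\min\{\varepsilon,b_n\}\le\alpha/2. \tag{13}$$

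Set $R^*=\max\{R_\varepsilon,4/\alpha\}$.

**Part 2.** Let $k\ge L$ and $i\notin B_k$. In fewer than $N$ steps, the trace of $i$ arrives at a period boundary, at a node outside $B_0$. It reaches $0$ within $MN$ further steps. Summing (11) along the trace gives

$$|y_i^k|\le2L\varepsilon R+2\le\alpha R\le R/8. \tag{14}$$

**Part 3.** Let $m_k=\min_{i\in B_k}y_i^k$. We prove by induction that $m_k\ge m_0-\alpha R$, which is at least $3R/8$. Suppose this holds for all indices below $k$.

Consider a slot $l\le k$ and a node $i\in B_l$, so that $f_l(i)\in B_{l-1}$. There are three cases.

- If $l\le L$, then (11) gives $y_i^l\ge m_{l-1}-2\varepsilon R-2\delta_l$.
- If $l>L$ and $i\in B_{l-1}$, then (10) gives $y_i^l\ge m_{l-1}-2\delta_l$.
- If $l>L$ and $i\notin B_{l-1}$, call slot $l$ a *re-entry* of $i$. Suppose $i$ has had $n$ earlier re-entries. In each, $y_i$ rose from at most $R/8$, by (14), to at least $3R/8$, by the induction hypothesis. Lemma 4 gives $e^{-\mu c_i((l-1)\tau)}\le b_n$. Hence, by (11),
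$$y_i^l\ge m_{l-1}-2R\min\{\varepsilon,b_n\}-2\delta_l.$$

Each pair $(i,n)$ occurs at most once. Summing over $l\le k$ and using (13),

$$m_k\ge m_0-2L\varepsilon R-2MR\sum_{n\ge0}\min\{\varepsilon,b_n\}-2\ge m_0-\alpha R.$$

This closes the induction. Since $|x|$ is nonincreasing and $|x(k\tau)|\ge m_k$, the bound holds at all times. If all gains were bounded, Lemma 1 would give $x\to0$. ∎

**Remark 1.** The standard law has $K=0$, so Theorem 1 applies to every slot length and every dose. The initialization $\hat S_i(0)=0$ gives $m_0=R=\|S_0\|$. For the displacement observer, the error passes directly to the formation. Even with exact leader estimates and perfect tracking of $\hat\xi_i+\hat\Delta_i$, the formation error of agent $i$ equals $\tilde\Delta_i$.

**Remark 2.** The weights (6) are not bounded away from zero, and their pinned Laplacian has an unbounded inverse. Thus the stated fault assumption of [1] does not alone imply convergence, even together with Assumption 1.

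A small positive floor can still leave a long delay. Replace $(1+t)^{-3}$ in (6) by $1$, and fix $R\ge R^*$. If the floor is removed at a suitable time $t_1$ of order $\eta_0^{-1/2}$, then (8) holds. By causality, the bound of Theorem 1 holds up to $t_1$ with the floor left in place. The fixed-gain rate in (5) does not depend on $\eta_0$.

### B. Convergence of Estimation

The next theorem shows that the cycle, the finite index and the trapping property are each needed.

**Theorem 2.** *The observer (1)–(2) converges for every initial error in each of the following cases:*

- *(a) Assumption 1 holds and $K>2MD(T+\theta)$;*
- *(b) Assumption 1 holds and the follower graph is acyclic;*
- *(c) the weights follow a clearing schedule exactly.*

*In cases (a) and (c), convergence is exponential and the gains are bounded.*

*Proof.* Let $R=|x(0)|$, and choose $\ell$ with $\phi(r)\le\ell r$ on $[0,2DR]$.

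**Part (a).** As long as all gains are at most $G$, (3) and (5) give

$$\Psi(c_i(t))\le2eDR\ell/\lambda_G=Ce^{2MD(T+\theta)G},$$

with $C$ independent of $G$. By (4), some $G>1$ makes the right side smaller than $\Psi(G)$. No gain can then be the first to reach $G$, so (5) holds for all time.

**Part (b).** Proceed in topological order. Suppose the errors of all in-neighbors of $i$ have norm at most $\varepsilon$ after time $t_1$. Variation of constants gives

$$\|x_i(t)\|\le\varepsilon+R\exp\Bigl(-\int_{t_1}^t\sum_ja_{ij}\Bigr).$$

The integral diverges, by Assumption 1 with $\mathcal W=\{i\}$. Since $\varepsilon$ is arbitrary, $x_i\to0$.

**Part (c).** The value $x_i(k\tau)$ is a convex combination of the errors at time $(k-1)\tau$, with coefficient at least $1-e^{-\mu}$ on node $f_k(i)$. Over $M$ periods, the coefficient on $x_0=0$ is therefore at least $(1-e^{-\mu})^{MN}$. This gives exponential convergence, and (3) then bounds the gains. ∎

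**Corollary 1.** *Under Assumption 2:*

1. *The observer is resilient if and only if the follower graph is acyclic or $K=\infty$. The equivalence remains true if the weights on $\mathcal E$ must also be positive with bounded derivatives.*
2. *Suppose $K=0$ and the weights follow a schedule exactly. Then the observer converges for every initial error if and only if the schedule is clearing.*

*Proof.* Sufficiency follows from Theorem 2. For necessity in statement 1, take the schedule of Lemma 2 and the weights (6). Choose $\tau$ so that $\mu>K$, and put $D=2\max_i\sum_j\bar a_{ij}$. Then choose $R\ge R^*$, and finally $\eta_0$ satisfying (8). Theorem 1 applies with $x_i(0)=Rv$ for all followers. Necessity in statement 2 is Theorem 1 with $\eta\equiv0$. ∎

**Remark 3.** Both networks simulated in [1] are acyclic, so this failure cannot occur on them.

### C. Round-robin Schedules

In a *round-robin* schedule, each node has one slot per period, in which it sends on all its outgoing edges. Placing the leader first leaves $M!$ orders. For a follower $i$, let $\operatorname{pr}(i)$ be the in-neighbor whose slot most recently precedes that of $i$ in the cyclic order.

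**Lemma 5.** *A round-robin schedule is clearing if and only if $\operatorname{pr}$ has no cycle among the followers.*

*Proof.* Extend the schedule periodically to negative times. A trace at a follower waits until the most recent slot of an in-neighbor $j$. It then visits $j,\operatorname{pr}(j),\operatorname{pr}^2(j),\dots$, stopping if it reaches $0$. Without a cycle, every trace reaches $0$.

If $j$ lies on a cycle, the trace of $j$ from the start of its own slot never reaches $0$. Its position at a period boundary belongs to $B_0$. ∎

Let $Z_M$ be the Euler zigzag number, which counts permutations of $\{1,\dots,M\}$ with $\pi_1<\pi_2>\pi_3<\cdots$. It satisfies $Z_M/M!\sim2(2/\pi)^{M+1}$ [13].

**Theorem 3.**

- *(a) On the chain $0\to1\leftrightarrow2\leftrightarrow\cdots\leftrightarrow M$, exactly $Z_M$ of the $M!$ round-robin orders are clearing.*
- *(b) Suppose the follower graph is bidirectional with maximum degree $\bar d$, and $U$ followers are not pinned. Then the fraction of clearing orders is at most*
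$$\exp\left(-\frac{U}{(\bar d^4+1)\,(\bar d^2+1)!}\right).$$

*Proof.* **Part (a).** We have $\operatorname{pr}(M)=M-1$. If $\operatorname{pr}(i)=i+1$ for some $i$, the largest such $i$ lies on a two-cycle. Thus an order is clearing exactly when $\operatorname{pr}(i)=i-1$ for all $i$.

These cyclic orders were counted by Ramassamy [14]. We recall a short volume argument of the kind used in [13]. Give the nodes independent uniform phases $\varphi_i\in\mathbb R/\mathbb Z$. The gaps $u_i=(\varphi_i-\varphi_{i-1})\bmod1$ are independent and uniform on $[0,1)$. The condition becomes $u_i+u_{i+1}<1$ for $1\le i<M$.

Replacing $u_i$ by $1-u_i$ for even $i$ turns this into $u_1<u_2>u_3<\cdots$, which has probability $Z_M/M!$.

**Part (b).** Let $i$ be unpinned. It has a follower neighbor, so it lies in a maximal clique $Q$ of the follower graph with at least two nodes. Let $\mathcal N_i$ be the set of followers within distance two of $i$. It has at most $\bar d^2+1$ elements, and $\mathcal N_i\cup\{0\}$ contains all in-neighbors of members of $Q$.

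Every node outside $Q$ fails to be an in-neighbor of some member of $Q$. For followers this holds by maximality, and for the leader because $i$ is unpinned.

Arrange $Q$ cyclically. Put each other node of $\mathcal N_i\cup\{0\}$ in the gap just before a member of $Q$ that cannot hear it. Then $\operatorname{pr}$ maps each member of $Q$ to the preceding member. Hence at least one relative order of $\mathcal N_i$ forces a trapping schedule.

A ball of radius four has at most $\bar d^4+1$ nodes. We can therefore greedily choose at least $U/(\bar d^4+1)$ unpinned followers with disjoint sets $\mathcal N_i$. In a uniformly random order, the relative orders of these sets are independent. Each forces trapping with probability at least $1/(\bar d^2+1)!$, which proves the bound. ∎

By Corollary 1, when the weights follow the schedule exactly, the standard observer on a chain is globally convergent for $16$ of the $120$ orders if $M=5$. For $M=10$, the fraction is about $1.4\%$.

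### D. Convergence of the Complete Observer

It remains to show that a sublogarithmic law still serves the purpose of adaptation.

**Theorem 4.** *For every initial estimate, all estimation errors of (7) tend to zero and all gains are bounded in either of the following cases:*

- *(a) Assumption 1 holds, and $S_0$ has no eigenvalue with positive real part;*
- *(b) $S_0$ is arbitrary, $\sum_ja_{ij}\le D$, and $a_{ij}(t)\ge\underline a>0$ on a fixed spanning tree rooted at the leader.*

*Proof.* The errors $\tilde S_i$ and $\tilde\Delta_i$ obey (1) with $\theta=0$, so they are bounded. Also,

$$\dot{\tilde\xi}_i=S_0\tilde\xi_i-c_i\epsilon_{\xi_i}+\tilde S_i(\tilde\xi_i+\xi_0). \tag{15}$$

The coupling term cannot increase $|\tilde\xi|$, which therefore grows at most exponentially. Hence solutions exist for all time.

**Part (a).** Take $G$ large enough that $\lambda:=\lambda_G\le1$, and consider the interval on which all gains are at most $G$. Below, $C$ denotes constants independent of $G$ and $t$.

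Lemma 1 gives $|\tilde S|,|\tilde\Delta|\le Ce^{-\lambda t}$. The hypothesis on $S_0$ gives $\|e^{S_0t}\|\le C(1+t)^{n_0}$.

The first two terms of (15) have transition matrix $\Phi(t,s)\otimes e^{S_0(t-s)}$. Its norm induced by $|\cdot|$ is at most $C\lambda^{-n_0}e^{-\lambda(t-s)/2}$. Thus $X(t)=e^{\lambda t/2}|\tilde\xi(t)|$ satisfies

$$X(t)\le C\lambda^{-2n_0-1}+C\lambda^{-n_0}\int_0^te^{-\lambda s}X(s)\,ds.$$

Gronwall's inequality gives $X\le\exp(C\lambda^{-n_0-1})$. It follows that $r_i^2\le e^{H-\lambda t}$ with $H=C\lambda^{-n_0-1}\ge1$. Splitting the integral at $H/\lambda$, we obtain

$$\Psi(c_i(t))\le\int_0^\infty\ln(1+e^{H-\lambda s})\,ds\le\frac{3H^2}{\lambda}\le Ce^{CG}.$$

Since $K=\infty$, we can choose $G$ with $\Psi(G)>Ce^{CG}$. No gain reaches this $G$, so the exponential estimates hold for all time.

**Part (b).** We use a weighted maximum norm, a standard tool for positive systems. Let $l_i$ be the depth of $i$ in the tree. Put $\beta=\underline a/(2D)\le1/2$ and $w_i=1-\beta^{l_i}$, so that $w_0=0$. Then

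$$\sum_ja_{ij}(w_i-w_j)\ge\underline a\beta^{l_i-1}-D\beta^{l_i}\ge\kappa:=\underline a\beta^M/2.$$

For vectors $z_i$ with $z_0=0$, put $V=\max_{i\in\mathcal V}\|z_i\|/w_i$. If $V>0$, every maximizing index satisfies

$$\frac{z_i^\top}{\|z_i\|}\sum_ja_{ij}(z_i-z_j)\ge\kappa V. \tag{16}$$

Applying (16) to $\operatorname{vec}\tilde S_i$ gives $\dot V\le-\kappa V$ almost everywhere. Hence $\epsilon_{S_i}\to0$.

Now let $\omega=(1+\|\xi_0\|^2)^{1/2}$ and $z_i=(\tilde\xi_i,\tilde\Delta_i,\omega\operatorname{vec}\tilde S_i)$. By (15), the boundedness of $\tilde S_i$ and $|\dot\omega|\le\|S_0\|\omega$, there is $\Lambda>0$ such that

$$\dot z_i=h_i-c_i\sum_ja_{ij}(z_i-z_j),\qquad\|h_i\|\le\Lambda\|z_i\|.$$

Moreover,

$$\Bigl|\,r_i-\bigl\|\textstyle\sum_ja_{ij}(z_i-z_j)\bigr\|\,\Bigr|\le\|\tilde\xi_i\|\,\|\epsilon_{S_i}\|\le V\|\epsilon_{S_i}\|. \tag{17}$$

For almost all sufficiently large $t$, a maximizing index therefore satisfies $\dot V\le(\Lambda-\kappa c_i)V$ and $r_i\ge\kappa V/2$.

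Put $G=1+(\Lambda+1)/\kappa$. Distinguishing whether this index has $c_i\ge G$, and using $r^2/(1+r^2)\le\ln(1+r^2)$, we get

$$\frac{d}{dt}\,\frac12\ln(1+V^2)\le-\frac{V^2}{1+V^2}+C\sum_{j:\,c_j<G}\ln(1+r_j^2).$$

By (7), the last sum has integral at most $M\Psi(G)$. Thus $V$ is bounded and square integrable. Since $\dot V\le\Lambda V$,

$$V(t)^2\le e^{2\Lambda}\int_{t-1}^tV^2\longrightarrow0.$$

Finally, (17) gives $r_j\le CV$ for every $j$, so every $\Psi(c_j)$ is bounded. ∎

**Remark 4.** On a graph with a follower cycle, the restriction on $S_0$ in (a) cannot be removed. Take $\hat S_i(0)=S_0$ and a trapping schedule, with weight one on scheduled edges and zero elsewhere. Following a trace shows that $\|\Phi(k\tau,0)\|_\infty\ge(1-e^{-\tau})^k$ for any gains $c_i\ge1$. If $S_0$ has an eigenvalue with real part $\gamma>0$, a common initial error in that mode is unbounded once $e^{\gamma\tau}(1-e^{-\tau})>1$.

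**Remark 5.** Slow adaptation has a cost even without faults. Consider one follower with $a_{10}=1$ and a known scalar $S_0=\gamma>1$. Convergence from a nonzero state error requires $c_1$ to exceed $\gamma$. The accumulated residual is then at least $\Psi(\gamma)$. When $K=\infty$, this admits no bound of the form $Ce^{C\gamma}$.

## V. Example Study

The examples below are verified analytically. Both use scalar errors on $0\to1\leftrightarrow2$ with the round-robin order $0,2,1$. The scheduled edge has weight one and the others have weight zero, so $\mu=\tau$. Since $f(2)=2$, the schedule is trapping.

### A. Example 1: An Explicit Failure and the Exact Threshold

Take the standard law, $\tau=1$ and $x_1(0)=x_2(0)=10$. We show that $x_2(t)\ge8$ for all $t$.

The ordering $0\le x_1\le x_2\le10$ is invariant. Put $d=x_1$ in the first slot of a period and $d=x_2-x_1$ in the second. In both slots,

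$$\dot d=-(c_1+d^2)d,\qquad\dot c_1=d^2.$$

Since $d^2\le100$, the quantity $(c_1+100)^2+d^2$ is nondecreasing within each of them.

Let $X_n=x_1(3n)$ and $C_n=c_1(3n)$. In period $n$, we have $\frac{d}{dt}(d^{-2})\ge2C_nd^{-2}+2$. Each of the two slots therefore ends with

$$d\le\sqrt{\frac{C_n}{e^{2C_n}-1}}\le\frac{e^{-C_n/2}}{\sqrt2}<0.43.$$

In particular, $X_{n+1}\ge X_n-e^{-C_n/2}/\sqrt2$.

While $X_n\ge8$, the two slots start with $d\ge8$ and $d\ge7.57$. Each period then raises $(c_1+100)^2$ by at least $64+7.57^2-2(0.43)^2>120$. Hence $C_n\ge\sqrt{101^2+120n}-100$. By comparison with an integral, the total decrease of $X_n$ is at most

$$\frac1{\sqrt2}\left(e^{-1/2}+\int_1^\infty\frac{c+100}{60}\,e^{-c/2}\,dc\right)=\frac{e^{-1/2}}{\sqrt2}\left(1+\frac{206}{60}\right)<2.$$

By induction, $X_n\ge8$ for all $n$. The claim follows because $x_2$ is nonincreasing and $x_2(3n)\ge X_n$. Freezing the gains, or using the order $0,1,2$, gives exponential convergence.

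This network also shows that the constant in the condition $\mu>K$ of Theorem 1 is sharp. Take any law satisfying Assumption 2, let $\tau<K$, and put $R=|x(0)|$. Suppose the gains are at most $G$, and follow $u=\mathbf 1-\Phi\mathbf 1$ through one period:

- slot 1 gives $u_1\ge1-e^{-\tau}$;
- slot 2 multiplies $u_1$ by at least $e^{-\tau G-\theta\tau\phi(2R)}$;
- slot 3 gives $u_2\ge(1-e^{-\tau})u_1$.

Each period thus contracts $|x|$ by a factor of at most $1-C^{-1}e^{-\tau G}$. Hence $\Psi(c_i)\le C'e^{\tau G}$, with $C,C'$ independent of $G$. As in Theorem 2(a), convergence follows. The observer on this network is therefore globally convergent for $\tau<K$ and is not for $\tau>K$.

### B. Example 2: The Effect of Leakage

Leakage is a common remedy for gain growth [3], and it lies outside Assumption 2. Consider $\tau=1$, $\sigma>0$ and

$$\dot x_i=-c_i\epsilon_i,\qquad\dot c_i=\epsilon_i^2-\sigma(c_i-1),\qquad c_i(0)=1,\qquad x_i(0)=R.$$

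Define $X_n$ and $d$ as before. While $X_n\ge R/2$, the second slot starts with $d\ge(1-e^{-1})X_n\ge R/4$. In that slot,

$$\frac{d}{dt}(c_1^2+d^2)\ge-2\sigma(c_1^2+d^2).$$

Thus $c_1^2+d^2\ge\rho^2$ throughout it, where $\rho=e^{-\sigma}R/4$.

Measure time from the start of the slot. If $d(1/2)>\rho/2$, then $c_1(t)\ge e^{-\sigma}\rho^2t/4$ on its first half. This gives $d(1/2)\le R\exp(-e^{-\sigma}\rho^2/32)$, a contradiction for large $R$.

Hence $d\le\rho/2$ and $c_1\ge\rho/2$ on the second half, so $X_{n+1}\ge X_n-Re^{-\rho/4}$. For large $R$, bringing the error below $R/2$ takes at least $\frac12\exp(e^{-\sigma}R/16)$ periods. With a fixed gain, this time is independent of $R$.

## VI. Conclusions

For the monotone laws of Assumption 2, the parameter observers of [1] extend to connectivity over time windows exactly when the follower graph is acyclic or the law is sublogarithmic. The standard law can fail under a periodic three-slot schedule, and it loses global convergence for almost all round-robin orders on long chains. The observer (7) restores convergence for leaders without exponential growth, and it handles every linear leader when a spanning tree has weights bounded below.

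The lower bound concerns sufficiently large initial errors. It does not cover dead zones, capped or decreasing gains, or protocols that exchange additional information. Example 2 shows that leakage, at least, can leave an exponentially long transient.
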